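# Approximating the LP bounds of k-club models with few constraints in the node variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A k-club of an undirected graph is a set of nodes any two of which are linked, inside the set, by a chain with at most $k$ edges. The LP relaxations of integer models for finding a largest k-club have so far been compared by inclusion. We ask how far apart their optimal values can be, and how many constraints are needed to come close to the strongest ones. For $k\ge3$, we show that keeping only the node cut sets with at most $c$ nodes raises the bound of the node cut set formulation by a factor of at most $(c+3)/(c+2)$. This factor is sharp, and at most $(k-1)^c$ constraints per pair of nodes remain. We then consider relaxations that use only node variables and come within $1+\varepsilon$ of this bound for all nonnegative node weights. For small $\varepsilon$ and a large number $n$ of nodes, their worst-case minimum size is $n^2(k-1)^{1/\varepsilon}$, up to a factor polynomial in $k/\varepsilon$. For the stronger bound given by length-bounded flows it is $n^22^{\Theta(k/\varepsilon)}$. The worst-case ratio between the two bounds is $3/2-\Theta(k^{-1/2})$. For $k=3$, four compact formulations from the literature have worst-case ratio exactly $3/2$ to the node cut set bound, which refutes a published LP-equivalence.

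## 1. Introduction

Let $G=(V,E)$ be an undirected graph and $k$ a positive integer. A set of nodes is a k-club if the subgraph it induces has diameter at most $k$. The notion comes from social network analysis, where cliques proved too rigid to describe cohesive groups (Alba, 1973; Mokken, 1979). It has since been applied to biological networks (Balasundaram, Butenko, & Trukhanov, 2005).

Finding a largest k-club is NP-hard (Bourjolly, Laporte, & Pesant, 2002), and many exact methods rely on integer programming. The available models differ greatly in size. Some have a quadratic number of constraints, while others have exponentially many. In this study we measure what the additional constraints contribute to the LP bound.

Section 2 fixes the notation. Section 3 presents the question, the earlier work and the results, and Section 4 recalls the formulations. In Section 5 we build two families of small relaxations. Section 6 determines worst-case ratios between LP bounds. Section 7 shows that the sizes obtained in Section 5 are nearly optimal, and Section 8 concludes.

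## 2. Definitions and notation

Throughout, $k\ge3$, $n=|V|$, and $N_v$ is the set of neighbours of $v$. A *chain* is a simple path. It is *short* if it has at most $k$ edges. For nonadjacent nodes $i$ and $j$, let $C_{ij}$ be the set of short chains that link them. We write $V_t$ for the set of inner nodes of $t\in C_{ij}$, so $1\le|V_t|\le k-1$.

For a vector $a\ge0$ and a set $S$, put $a(S)=\sum_{r\in S}a_r$ and $|a|=a(V)$. The incidence vector of $S$ is $\chi(S)$. We also put
$$\delta_{ij}(x)=x_i+x_j-1.$$

A *cut set* for $\{i,j\}$ is a set $S\subseteq V\setminus\{i,j\}$ that meets every chain of $C_{ij}$. A *fractional cut* is a vector $a\ge0$ with $a_i=a_j=0$ and $a(V_t)\ge1$ for all $t\in C_{ij}$.

For a model [F], let $P[\mathrm F]\subseteq[0,1]^V$ be the projection of its LP feasible set onto the node variables. For node weights $w\ge0$, let $W=w(V)$ and
$$Z_w[\mathrm F]=\max\{w\cdot x:x\in P[\mathrm F]\}.$$
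The subscript is dropped for unit weights. The *worst-case ratio* of [F] to [F′] is the supremum of $Z_w[\mathrm F]/Z_w[\mathrm F']$ over all graphs and all nonzero $w\ge0$.

A *natural relaxation* for $G$ is a polyhedron $Q\subseteq\mathbb R^V$ that contains the incidence vectors of all k-clubs. It is *within $\rho$ of* [F] if $w\cdot x\le\rho Z_w[\mathrm F]$ for all $x\in Q$ and all $w\ge0$.

## 3. Motivation and overview

Bourjolly et al. (2002) introduced the chain formulation $[\mathrm{F_C}]$, and Veremyev and Boginski (2012) the recursive formulation $[\mathrm{F_R}]$. For $k=3$, Almeida and Carvalho (2012) proposed the neighbourhood formulation $[\mathrm{F_N}]$ and the node cut set formulation $[\mathrm{F_S}]$. Salemi and Buchanan (2020) extended the latter to every $k$ and found that it outperforms the earlier models in practice. It has exponentially many constraints, and their separation is NP-hard for $k\ge5$ (see also Baier et al., 2010).

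Almeida and Carvalho (2014) added an enhanced chain formulation $[\mathrm{F_{EC}}]$ and an enhanced recursive formulation $[\mathrm{F_{ER}}]$, and ordered all these models by inclusion for $k=3$. They also asked how large $Z[\mathrm{F_N}]-Z[\mathrm{F_{EC}}]$ can be. This leads to a question that we have not found in the literature: *which of the constraints of $[\mathrm{F_S}]$ account for its LP bound, and how many of them are needed?*

We show that the small cut sets account for it. Those with at most $c$ nodes give the bound within $(c+3)/(c+2)$, whatever the graph (Proposition 3), and this constant is exact (Proposition 6). A similar result holds for the extension of $[\mathrm{F_{EC}}]$ to general $k$ (Proposition 4). In the worst case, no natural relaxation does substantially better, whichever valid inequalities it uses (Propositions 9 and 10).

The same tools show that the difference considered by Almeida and Carvalho is at most $n/3$, and that the constant $1/3$ cannot be lowered. They also show that $[\mathrm{F_{ER}}]$ and $[\mathrm{F_{EC}}]$ do not have the same LP bound for $k=3$, contrary to Almeida and Carvalho (2014, Proposition 6).

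Three ideas are borrowed.

- Discarding inequalities of large size at a small relative cost is familiar for covering and packing problems (Bienstock & Zuckerberg, 2006; Mastrolilli, 2020; Eisenbrand, Fiorini, Rohwedder, & Wei, 2026). In those works the degree of the polynomial size bound grows with $1/\varepsilon$. Here it stays equal to two.
- Small cut sets are listed by the usual bounded search tree (see Golovach & Thilikos, 2011).
- Our lower bounds adapt the convexity argument of Jeroslow (1975) and Kaibel and Weltge (2015).

## 4. Review of formulations

All models maximize $w\cdot x$ over binary node variables. We describe only their LP relaxations, leaving the bounds $0\le x\le1$ implicit. Constraints are imposed for every nonadjacent pair $\{i,j\}$.

### 4.1. Node cut set formulation

The constraints of $[\mathrm{F_S}]$ are
$$\delta_{ij}(x)\le x(S)\qquad\text{for every cut set }S\text{ for }\{i,j\}.\tag{1}$$
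If $C_{ij}=\emptyset$, the empty set is a cut set and (1) gives the *packing constraint* $x_i+x_j\le1$.

### 4.2. Enhanced chain formulation

For general $k$, we let $[\mathrm{F_{EC}}]$ denote the model that asks for a length-bounded flow of value at least $\delta_{ij}(x)$ under node capacities $x$:
$$\delta_{ij}(x)\le\sum_{t\in C_{ij}}y_t,\qquad \sum_{t\in C_{ij}:\,r\in V_t}y_t\le x_r\quad(r\ne i,j),\qquad y\ge0.$$
By LP duality, $P[\mathrm{F_{EC}}]$ is described by
$$\delta_{ij}(x)\le a\cdot x\qquad\text{for every fractional cut }a\text{ for }\{i,j\}.\tag{2}$$
Hence $P[\mathrm{F_{EC}}]\subseteq P[\mathrm{F_S}]$. For $k=3$, Almeida and Carvalho (2014, Section 6.1) use only some of the chains and still obtain all of $P[\mathrm{F_S}]$. Their version and the one above therefore both project onto $P[\mathrm{F_S}]$ when $k=3$.

### 4.3. Neighbourhood and recursive formulations ($k=3$)

Let $E_{ij}$ be the set of edges $(p,q)$ with $p\in N_i\setminus N_j$ and $q\in N_j\setminus N_i$. Giving the auxiliary variables their largest values shows that $P[\mathrm{F_N}]$ is described by
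$$\delta_{ij}(x)\le x(N_i\cap N_j)+\sum_{(p,q)\in E_{ij}}\min\{x_p,x_q\}.\tag{3}$$
In the same way, $P[\mathrm{F_{ER}}]$ is described by
$$\delta_{ij}(x)\le v^{(2)}_{ij}+v^{(3)}_{ij},\tag{4}$$
where
$$v^{(2)}_{ij}=\min\{x_i,\,x_j,\,x(N_i\cap N_j)\},\qquad v^{(3)}_{ij}=\min\Big\{x_i,\,x_j,\sum_{p\in N_i\setminus N_j}v^{(2)}_{pj},\sum_{q\in N_j\setminus N_i}v^{(2)}_{qi}\Big\}.$$

These are the values used in Almeida and Carvalho (2014, Appendix B). Their statement of $[\mathrm{F_{ER}}]$ also includes constraints that bound the $v$ variables from below. Their proofs disregard these constraints, and so do we. Keeping them would not restore the equivalence with $[\mathrm{F_{EC}}]$, because on $K_4$ minus an edge they exclude the all-ones vector, which represents a 3-club.

We need only two facts about $[\mathrm{F_C}]$ and $[\mathrm{F_R}]$. First, $P[\mathrm{F_N}]\subseteq P[\mathrm{F_C}]$ and $P[\mathrm{F_{ER}}]\subseteq P[\mathrm{F_R}]$ (Almeida & Carvalho, 2012, 2014). Second, all four models imply the packing constraints.

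## 5. Natural relaxations with few constraints

### 5.1. Contraction towards the centre of the cube

At the point $(\frac12,\dots,\frac12)$, the inequality $\delta_{ij}(x)\le a\cdot x$ has slack $|a|/2$. No point of the unit cube violates it by more than 1. When $|a|$ is large, a short step towards the centre therefore removes any violation.

**Proposition 1.** *Let* [F] *be $[\mathrm{F_S}]$ or $[\mathrm{F_{EC}}]$, and let $\theta\ge0$. Suppose that $x\in[0,1]^V$ satisfies*
$$\delta_{ij}(x)\le a\cdot x+\theta|a|\tag{5}$$
*for every inequality $\delta_{ij}(x)\le a\cdot x$ in the corresponding system (1) or (2). Then, for all $w\ge0$,*
$$w\cdot x+\theta W\le(1+2\theta)Z_w[\mathrm F]\qquad\text{and}\qquad w\cdot x\le\frac{1+2\theta}{1+\theta}\,Z_w[\mathrm F].$$

**Proof.** Put $x'_v=(x_v+\theta)/(1+2\theta)$ for all $v$. Then $x'\in[0,1]^V$ and
$$\delta_{ij}(x')=\frac{\delta_{ij}(x)}{1+2\theta}\le\frac{a\cdot x+\theta|a|}{1+2\theta}=a\cdot x'.$$
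So $x'\in P[\mathrm F]$, which gives the first inequality. The second follows from $w\cdot x\le W$. ∎

For an integer $c\ge0$, let $[\mathrm F_{\mathrm S}^c]$ be the relaxation that keeps only the constraints (1) with $|S|\le c$. Thus $[\mathrm F_{\mathrm S}^0]$ consists of the packing constraints.

**Proposition 2.** *For all $w\ge0$, $Z_w[\mathrm F_{\mathrm S}^0]\le\frac32Z_w[\mathrm{F_{EC}}]$ and $Z_w[\mathrm F_{\mathrm S}^0]-Z_w[\mathrm{F_{EC}}]\le W/3$.*

**Proof.** Let $x\in P[\mathrm F_{\mathrm S}^0]$. If $C_{ij}=\emptyset$, then $\delta_{ij}(x)\le0$. Otherwise every fractional cut has $|a|\ge1$. So Proposition 1 applies with $\theta=1$. It gives the ratio $3/2$, and also $w\cdot x-Z_w[\mathrm{F_{EC}}]\le(2w\cdot x-W)/3\le W/3$. ∎

### 5.2. Small cut sets

**Proposition 3.** *Besides the bounds, $[\mathrm F_{\mathrm S}^c]$ can be written with at most $(k-1)^c$ constraints per nonadjacent pair. They can be listed in time $O((k-1)^c(n+|E|))$ per pair. For all $w\ge0$,*
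$$Z_w[\mathrm{F_S}]\le Z_w[\mathrm F_{\mathrm S}^c]\le\frac{c+3}{c+2}\,Z_w[\mathrm{F_S}].$$

**Proof.** Fix $\{i,j\}$ and grow a tree of node sets from the root $\emptyset$. If $S$ is not a cut set and $|S|<c$, find a chain $t\in C_{ij}$ that avoids $S$ by breadth-first search. Give $S$ the children $S\cup\{r\}$, $r\in V_t$. The tree has depth at most $c$ and at most $(k-1)^c$ leaves.

Let $S_0$ be a cut set with $|S_0|\le c$. Since $S_0$ meets every short chain, we can descend from the root to a leaf through subsets of $S_0$. This leaf is a cut set, for otherwise it would have $c$ nodes and would equal $S_0$. Its constraint implies that of $S_0$. The leaves that are cut sets therefore suffice.

If $x\in P[\mathrm F_{\mathrm S}^c]$ and $|S|\ge c+1$, then $\delta_{ij}(x)\le1\le|S|/(c+1)$. Proposition 1 with $\theta=1/(c+1)$ gives the upper bound. The lower bound is immediate. ∎

For fixed $k$ and $\varepsilon$, a linear program with $n$ variables and $O(n^2)$ constraints thus gives $Z_w[\mathrm{F_S}]$ within $1+\varepsilon$. This includes the cases $k\ge5$, where separation is NP-hard. Both bounds are at least $W/2$, and Proposition 1 also controls the part above this level:
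$$Z_w[\mathrm F_{\mathrm S}^c]-\tfrac W2\le\frac{c+3}{c+1}\Big(Z_w[\mathrm{F_S}]-\tfrac W2\Big).$$

A binary solution of $[\mathrm F_{\mathrm S}^c]$ need not represent a k-club. Adding its constraints to any integer formulation, such as $[\mathrm{F_R}]$, yields an integer formulation whose LP bound is at most $\frac{c+3}{c+2}Z_w[\mathrm{F_S}]$.

### 5.3. Small weighted cuts

Cut sets are not enough to approach $Z_w[\mathrm{F_{EC}}]$ when $k$ is large (see Section 6.4). We replace them by integer vectors with a small sum.

Put $h=k-1$ and fix an integer $b\ge3$. For each pair with $C_{ij}\neq\emptyset$ and each $p\in\{3,\dots,b\}$, grow a tree of nonnegative integer vectors from the root $0$. Call $\alpha$ *complete* if $\alpha(V_t)\ge(p-2)h$ for all $t\in C_{ij}$. If $\alpha$ is not complete and has depth less than $b$, choose a chain $t$ that violates this condition. The children of $\alpha$ are then all vectors obtained by distributing $h$ further units over $V_t$.

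Let $[\mathrm F_{\mathrm W}^b]$ consist of the packing constraints and the constraints
$$(p-2)h\,\delta_{ij}(x)\le\alpha\cdot x\tag{6}$$
for all complete leaves $\alpha$ of these trees.

**Proposition 4.** *Besides the bounds, $[\mathrm F_{\mathrm W}^b]$ has at most $b\,4^{(k-1)b}$ constraints per nonadjacent pair. For all $w\ge0$,*
$$Z_w[\mathrm{F_{EC}}]\le Z_w[\mathrm F_{\mathrm W}^b]\le\frac{b+6}{b+3}\,Z_w[\mathrm{F_{EC}}].$$

**Proof.** A vector has at most $\binom{2h-1}{h}<4^h$ children, which gives the count. Every constraint (6) is a positive multiple of a constraint (2), which gives the lower bound.

For the upper bound, let $x\in P[\mathrm F_{\mathrm W}^b]$. It suffices to verify (5) with $\theta=3/b$, and we may assume $C_{ij}\ne\emptyset$. Let $a$ be a fractional cut and put $p=\lfloor b/|a|\rfloor\le b$. Since $p+1>b/|a|$, it is enough to prove
$$\delta_{ij}(x)-a\cdot x\le\frac3{p+1}.\tag{7}$$
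This is clear if $p\le2$, so let $p\ge3$.

Put $a'_r=\lfloor pha_r\rfloor$. Then $|a'|\le bh$, and $a'(V_t)>(p-1)h$ for every $t\in C_{ij}$. If $\alpha\le a'$ and $\alpha(V_t)<(p-2)h$, then $a'-\alpha$ has more than $h$ units on $V_t$. Hence we can descend the tree for $p$ to a leaf $\alpha\le a'$. This leaf is complete. Indeed, if it has depth $b$, then $|\alpha|=bh$ and so $\alpha=a'$.

By (6), $(p-2)h\,\delta_{ij}(x)\le\alpha\cdot x\le ph\,a\cdot x$. Therefore $\delta_{ij}(x)-a\cdot x\le2/p\le3/(p+1)$, which is (7). ∎

## 6. Comparison of LP bounds

### 6.1. Test graphs

All our examples come from one construction, similar in spirit to the hardness reductions of Balasundaram et al. (2005).

Take a graph $\Gamma$ with two nonadjacent terminals $i,j$ and a nonempty set $R$ of other nodes. By a short chain of $\Gamma$ we mean one that links the terminals. For each $r\in R$ add an isolated node $r^*$, called its *guard*, and let $U$ be the resulting node set. The pairs $\{i,j\}$ and $\{r,r^*\}$ are called *critical*.

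Attach to each $u\in U$ a pendant chain with $\ell=\lfloor(k-1)/2\rfloor$ new nodes, the last of which is $u'$. Then proceed according to the parity of $k$.

- If $k$ is odd, join $u'$ and $v'$ for each noncritical pair $\{u,v\}\subseteq U$, and add one node adjacent to all the nodes $u'$.
- If $k$ is even, add a node adjacent to $u'$ and $v'$ for each noncritical pair $\{u,v\}\subseteq U$, and make these added nodes pairwise adjacent.

Let $Y$ be the set of nodes outside $U$. Finally, replace $i$, $j$ and each guard by a nonempty clique of copies, each copy inheriting the neighbours of the original. Let $I$ and $J$ be the cliques that replace $i$ and $j$. We call the result a *test graph*. Its critical pairs are the copies of the critical pairs above.

**Proposition 5.** *In a test graph:*

*(a) every nonadjacent noncritical pair is linked by a short chain whose inner nodes lie in $Y$;*

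*(b) each $r\in R$ is at distance more than $k$ from every copy of $r^*$;*

*(c) every short chain that links a node of $I$ to a node of $J$ contains the inner nodes of a short chain of $\Gamma$.*

The proof is given in Appendix A. We shall use two consequences.

First, by (a), a point of $[0,1]^V$ with value 1 on $Y$ satisfies (1) for all noncritical pairs.

Second, suppose that every short chain of $\Gamma$ contains at least $g\ge1$ nodes of a set $T\subseteq R$. By (c), $\chi(T)/g$ is a fractional cut for every pair in $I\times J$. By (b), $x_r\le1-x_{r^*}$ is a packing constraint. So, for any choice of copies,
$$g(x_i+x_j)+\sum_{r\in T}x_{r^*}\le g+|T|\tag{8}$$
holds on $P[\mathrm{F_{EC}}]$. If $g=1$, it holds on $P[\mathrm{F_S}]$.

In the rest of this section $T=R$, $|I|=|J|=gL$, and each guard has $L$ copies. Averaging (8) over the copies gives
$$Z[\mathrm{F_{EC}}]\le(g+|R|)L+O(1),\tag{9}$$
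and the same bound for $Z[\mathrm{F_S}]$ if $g=1$. The term $O(1)$ depends only on $\Gamma$ and $k$.

### 6.2. Comparison of $[\mathrm F_{\mathrm S}^c]$ and $[\mathrm{F_S}]$

**Proposition 6.** *For all $k\ge3$ and $c\ge0$, the worst-case ratio of $[\mathrm F_{\mathrm S}^c]$ to $[\mathrm{F_S}]$ is $(c+3)/(c+2)$, even for unit weights.*

**Proof.** Let $\Gamma$ consist of $c+1$ chains $(i,r,j)$, let $R$ be the set of their inner nodes, and take $g=1$. Every cut set for a pair in $I\times J$ contains $R$, so these pairs contribute no constraint to $[\mathrm F_{\mathrm S}^c]$. The point with value 0 on $R$ and 1 elsewhere is therefore feasible, and $Z[\mathrm F_{\mathrm S}^c]\ge(c+3)L$. By (9), $Z[\mathrm{F_S}]\le(c+2)L+O(1)$. Let $L\to\infty$ and use Proposition 3. ∎

### 6.3. Comparison of the compact formulations and $[\mathrm{F_S}]$ for $k=3$

Consider two triangles that share a node $r$. Put $x_r=\frac12$ and give the other four nodes value 1. For every nonadjacent pair, $v^{(2)}_{ij}=v^{(3)}_{ij}=\frac12$, so (4) holds. Yet the constraint $\delta_{ij}(x)\le x_r$ is violated.

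The proof of equivalence in Almeida and Carvalho (2014, Appendix B) identifies $v^{(3)}_{ij}$ with a maximum flow along chains that avoid the common neighbours of $i$ and $j$. In this example that flow is zero. The effect on the optimal value can be as large as Proposition 2 allows.

**Proposition 7.** *Let $k=3$ and let* [F] *be any of $[\mathrm{F_C}]$, $[\mathrm{F_N}]$, $[\mathrm{F_R}]$ and $[\mathrm{F_{ER}}]$. The worst-case ratio of* [F] *to $[\mathrm{F_S}]$, or equivalently to $[\mathrm{F_{EC}}]$, is $3/2$, even for unit weights. The supremum of $(Z[\mathrm F]-Z[\mathrm{F_{EC}}])/n$ over all graphs is $1/3$.*

**Proof.** The upper bounds follow from Proposition 2. For the lower bounds it suffices to treat $[\mathrm{F_{ER}}]$ and $[\mathrm{F_N}]$. In both cases we use a test graph with $R=\{r\}$ and $g=1$, so that $n=3L+O(1)$ and $Z[\mathrm{F_S}]\le2L+O(1)$. Put $x_r=1/m$, give the guards value $1-1/m$, and give all other nodes value 1. The pairs $\{r,r^*\}$ satisfy (3) and (4), since their left-hand sides are zero.

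Let $\{u,v\}$ be a nonadjacent noncritical pair. If $u$ and $v$ have a common neighbour in $Y$, the right-hand sides of (3) and (4) are at least $\min\{x_u,x_v\}\ge\delta_{uv}(x)$. Otherwise Proposition 5(a) gives a chain $(u,p,q,v)$ with $p,q\in Y$ and $(p,q)\in E_{uv}$. Then (3) holds. Moreover $v^{(2)}_{pv}=x_v$ and $v^{(2)}_{qu}=x_u$, so $v^{(3)}_{uv}=\min\{x_u,x_v\}$ and (4) holds. Only the pairs $i\in I$, $j\in J$ remain.

For $[\mathrm{F_{ER}}]$, let $\Gamma$ be the chain $(i,r,j)$ and take $m=L$. Then $v^{(2)}_{ij}=1/L$ on all of $I\times J$. Since $I\setminus\{i\}\subseteq N_i\setminus N_j$ and $J\setminus\{j\}\subseteq N_j\setminus N_i$, we have $v^{(3)}_{ij}\ge(L-1)/L$. So (4) holds and $Z[\mathrm{F_{ER}}]\ge3L-1$. Let $L\to\infty$.

For $[\mathrm{F_N}]$, let $\Gamma$ be the union of the chains $(i,r,q_l,j)$, $l=1,\dots,m$. Each of the $m$ edges $(r,q_l)\in E_{ij}$ contributes $1/m$ to (3). So $Z[\mathrm{F_N}]\ge(3-1/m)L$. Let $L\to\infty$ and then $m\to\infty$. ∎

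In the worst case, these four models are thus no stronger than the packing constraints. By Proposition 3, adding at most two constraints per pair brings each of them within $4/3$ of $[\mathrm{F_S}]$.

### 6.4. Comparison of $[\mathrm{F_S}]$ and $[\mathrm{F_{EC}}]$ for large $k$

For positive integers $m,s$ with $2m+s\le k$, define a graph $D(m,s)$ as follows. Start with a chain of $k-s$ edges between the terminals. Choose $m$ edge-disjoint subchains with two edges, and call their middle nodes $r_1,\dots,r_m$. Join the ends of each subchain by a new detour with three edges.

Each detour adds one edge to a chain between the terminals. Hence a short chain of $D(m,s)$ misses at most $s$ of the nodes $r_l$, and any set of at most $s$ of them is avoided by some short chain.

**Proposition 8.** *Let $\rho_k$ be the worst-case ratio of $[\mathrm{F_S}]$ to $[\mathrm{F_{EC}}]$. Then $\rho_k\le\frac32-\frac1{18\sqrt k}$. If $s\ge1$ is an integer with $2s^2+3s\le k$, then $\rho_k\ge\frac32-\frac3{4s+2}$, even for unit weights. In particular, $\rho_k=\frac32-\Theta(k^{-1/2})$.*

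**Proof.** For the lower bound, take $\Gamma=D(m,s)$ with $m=s^2+s$, $R=\{r_1,\dots,r_m\}$ and $g=s^2$. Give value $1/(s+1)$ to the nodes of $R$, value $s/(s+1)$ to the guards, and value 1 to all other nodes. A cut set for a pair in $I\times J$ contains either a node of value 1 or at least $s+1$ nodes of $R$. The point therefore lies in $P[\mathrm{F_S}]$, and $Z[\mathrm{F_S}]\ge3s^2L$. By (9), $Z[\mathrm{F_{EC}}]\le(2s^2+s)L+O(1)$. Letting $L\to\infty$ gives $\rho_k\ge3s/(2s+1)$, as claimed.

For the upper bound, put $h=k-1$ and $\eta=1/(4\sqrt h)$. Let $x\in P[\mathrm{F_S}]$ and let $a$ be a fractional cut for $\{i,j\}$. We verify (5) with $\theta=1/(1+\eta)$. We may assume $\delta=\delta_{ij}(x)>0$, so that $C_{ij}\ne\emptyset$ and $|a|\ge1$. We may also assume $|a|<1+\eta$, since (5) is trivial otherwise. Then every set $S\subseteq V\setminus\{i,j\}$ with $a(S)\ge\eta$ is a cut set, and so has $x(S)\ge\delta$.

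We claim that $a\cdot x\ge\eta\delta$. This is immediate if some $a_r\ge\eta$. Otherwise fix $t\in C_{ij}$. The nodes $r\in V_t$ with $a_r\ge1/(2h)$ have total $a$-weight at least $1/2$. From them, greedily form disjoint groups of weight in $[\eta,2\eta)$ until less than $\eta$ remains. There are at least $(1/2-\eta)/(2\eta)\ge1/(8\eta)$ groups, and each contributes at least $\delta/(2h)$ to $a\cdot x$. Thus $a\cdot x\ge\delta/(16h\eta)=\eta\delta$.

It follows that $\delta-a\cdot x\le1-\eta\le\theta|a|$. Proposition 1 gives
$$\rho_k\le\frac{3+\eta}{2+\eta}=\frac32-\frac{\eta}{4+2\eta}\le\frac32-\frac1{18\sqrt k}.\qquad∎$$

## 7. Lower bounds on the number of constraints

We now allow arbitrary valid inequalities in the node variables. They may depend on the graph, but not on the weights.

**Proposition 9.** *Let $k\ge3$ and $c\ge1$, let $\rho<(c+3)/(c+2)$, and let $n$ be sufficiently large in terms of $k$ and $c$.*

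*(a) For some graph with $n$ nodes, every natural relaxation within $\rho$ of $[\mathrm{F_S}]$ has at least $\dfrac{n^2(k-1)^{c-1}}{10(c+1)}$ inequalities.*

*(b) If $k\ge17$ and $c$ is even, then for some graph with $n$ nodes, every natural relaxation within $\rho$ of $[\mathrm{F_{EC}}]$ has at least $\dfrac{n^2(4/3)^{\lfloor k/17\rfloor(c/2-1)}}{10(c+1)}$ inequalities.*

**Proof.** *The graphs.* We use a two-terminal graph $B$, integers $g$ and $d$, and a family $\mathcal T$ of $M$ sets of nonterminal nodes of $B$, each of size $gc/d$. They will have two properties:

(I) every short chain of $B$ contains at least $g$ nodes of each $T\in\mathcal T$;

(II) for distinct $T,T'\in\mathcal T$, some short chain of $B$ avoids $T\cap T'$.

For (a), let $B$ be a chain with $k$ edges and let $\mathcal T$ consist of its inner nodes, taken as singletons. Here $g=1$, $d=c$ and $M=k-1$.

For (b), let $s=\lfloor k/17\rfloor$, $B=D(8s,s)$, $g=s$ and $d=c/2$. Split $r_1,\dots,r_{8s}$ into $2s$ groups of four. There are $16^s$ sets with one node from each group. Each of them shares more than $s$ nodes with at most $\sum_{l<s}\binom{2s}{l}3^l\le12^s$ of these sets, itself included. The greedy (Gilbert–Varshamov) choice gives $M\ge(4/3)^s$ sets whose pairwise intersections have at most $s$ nodes. Properties (I) and (II) follow from the description of the short chains of $D(8s,s)$.

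In both cases, let $\Gamma$ consist of $d$ copies of $B$ with common terminals, and let $R$ contain all its other nodes. Build a test graph with $n$ nodes, one copy of each guard, and $|I|,|J|$ as equal as possible. For large $n$ we have $|I||J|\ge n^2/5$. For $T\subseteq R$ put
$$K(T)=Y\cup(R\setminus T)\cup\{r^*:r\in T\}.$$
By Proposition 5(a), $K(T)$ is a k-club, and it remains one after adding any subset of $I$ or any subset of $J$. If some short chain of $\Gamma$ avoids $T$, then $K(T)\cup\{i,j\}$ is also a k-club for all $i\in I$ and $j\in J$.

*Points that must be cut off.* Choose a member $T_l$ of $\mathcal T$ in each copy of $B$, and put $T=T_1\cup\dots\cup T_d$. Then $|T|=gc$. For $i\in I$ and $j\in J$, define
$$x^{ijT}=\chi(K(T))+\beta\,\chi(\{i,j\}),\qquad\beta=\frac{2c+3}{2c+4}.$$
There are $|I||J|M^d$ such points.

Take the left-hand side of (8) as the objective. By (I), its maximum is at most $g(c+1)$, over $P[\mathrm{F_S}]$ in case (a) and over $P[\mathrm{F_{EC}}]$ in case (b). Its value at $x^{ijT}$ is
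$$g(c+2\beta)=g(c+1)\,\frac{c+3}{c+2}.$$
So each point $x^{ijT}$ violates some inequality of the relaxation.

*Points cut off by one inequality.* Fix an inequality that is valid for all k-clubs, and let $X$ be the set of points $x^{ijT}$ that violate it. No convex combination of points of $X$ is a convex combination of k-clubs. We apply this observation three times.

First, suppose that $x^{ijT},x^{i'j'T'}\in X$ with $i\ne i'$ and $j\ne j'$. Their midpoint is
$$\tfrac\beta2\big[\chi(K(T)\cup\{i,i'\})+\chi(K(T')\cup\{j,j'\})\big]+\tfrac{1-\beta}2\big[\chi(K(T))+\chi(K(T'))\big],$$
which is impossible. The pairs $(i,j)$ that occur in $X$ therefore share a node. By symmetry we may assume that it is $i$.

Second, suppose that $X$ contains $2c+3$ points whose nodes $j$ are distinct, and let $J'$ be the set of these nodes. Since $\beta/(2c+3)=1-\beta$, their average equals the average of the corresponding vectors
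$$\beta\,\chi(K(T)\cup\{i\})+(1-\beta)\,\chi(K(T)\cup J').$$
This is again impossible. So at most $2c+2$ pairs occur in $X$.

Third, suppose that $x^{ijT},x^{ijT'}\in X$, where $T$ and $T'$ differ in two copies of $B$, say the first two. Put
$$T^+=(T_1\cap T_1')\cup(T_2\cup T_2')\cup T_3\cup\dots\cup T_d,$$
$$T^-=(T_1\cup T_1')\cup(T_2\cap T_2')\cup T_3'\cup\dots\cup T_d'.$$
The vector $\chi(K(T))$ is an affine function of $\chi(T)$, and $\chi(T^+)+\chi(T^-)=\chi(T)+\chi(T')$. The midpoint of our two points is therefore also the midpoint of the two vectors
$$\beta\,\chi(K(T^\pm)\cup\{i,j\})+(1-\beta)\,\chi(K(T^\pm)).$$
By (II), all four sets involved are k-clubs, a contradiction. So, for a fixed pair $(i,j)$, any two sets $T$ that occur in $X$ differ in a single copy of $B$. This must be the same copy for all of them, and hence there are at most $M$ such sets.

We conclude that $|X|\le(2c+2)M$. The relaxation has at least $|I||J|M^{d-1}/(2c+2)$ inequalities, which proves (a) and (b). ∎

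Let $\nu_{\mathrm S}(n,k,\varepsilon)$ be the least number such that every graph with $n$ nodes has a natural relaxation within $1+\varepsilon$ of $[\mathrm{F_S}]$ with at most that many inequalities. Define $\nu_{\mathrm{EC}}(n,k,\varepsilon)$ in the same way for $[\mathrm{F_{EC}}]$.

**Proposition 10.** *Let $k\ge3$ and $0<\varepsilon<1/3$, and let $n$ be sufficiently large in terms of $k$ and $\varepsilon$. Then*
$$\frac{\varepsilon}{10}\,n^2(k-1)^{1/\varepsilon-4}\le\nu_{\mathrm S}(n,k,\varepsilon)\le n^2(k-1)^{1/\varepsilon-1}.$$
*If, in addition, $\varepsilon$ is below a suitable absolute constant, then $\nu_{\mathrm{EC}}(n,k,\varepsilon)=n^2\,2^{\Theta(k/\varepsilon)}$, with absolute implied constants.*

**Proof.** For $\nu_{\mathrm S}$, use Proposition 3 with $c=\lceil1/\varepsilon\rceil-2$ and Proposition 9(a) with $c=\lceil1/\varepsilon\rceil-3$.

The upper bound on $\nu_{\mathrm{EC}}$ follows from Proposition 4 with $b=\lceil3/\varepsilon\rceil$. For $k<17$, the lower bound follows from $\nu_{\mathrm{EC}}\ge\nu_{\mathrm S}$. For $k\ge17$, use Proposition 9(b) with the largest even $c$ such that $c+2<1/\varepsilon$. ∎

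## 8. Conclusions

We have measured the distances between the LP bounds of k-club models and found nearly the exact cost of approaching the two strongest of them in the node variables. Table 1 collects the worst-case ratios. Each of them is approached with unit weights.

**Table 1.** Worst-case ratios between LP bounds.

| Relaxation | Compared with | Range of $k$ | Worst-case ratio |
|---|---|---|---|
| Packing constraints | $[\mathrm{F_S}]$ or $[\mathrm{F_{EC}}]$ | $k\ge3$ | $3/2$ |
| $[\mathrm{F_C}]$, $[\mathrm{F_N}]$, $[\mathrm{F_R}]$, $[\mathrm{F_{ER}}]$ | $[\mathrm{F_S}]$ or $[\mathrm{F_{EC}}]$ | $k=3$ | $3/2$ |
| $[\mathrm F_{\mathrm S}^c]$ | $[\mathrm{F_S}]$ | $k\ge3$ | $(c+3)/(c+2)$ |
| $[\mathrm{F_S}]$ | $[\mathrm{F_{EC}}]$ | $k\to\infty$ | $3/2-\Theta(k^{-1/2})$ |

These results compare relaxations with one another. They do not bound the gap to the integer optimum, since every model considered admits the point $(\frac12,\dots,\frac12)$. Our upper bounds use this point in an essential way. We do not know how many cut sets are needed after it has been removed by further valid inequalities.

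## Appendix A. Proof of Proposition 5

Consider first the graph before any node is replaced by copies. Take a chain between two distinct nodes $u,v\in U$ that has at least one inner node and has all its inner nodes in $Y$. It traverses both pendant chains, which accounts for $2\ell$ edges.

If $k=2\ell+1$, the part between $u'$ and $v'$ has at least one edge. If $k=2\ell+2$, it has at least two. In both cases the minimum is attainable exactly when $\{u,v\}$ is not critical. Such a chain therefore has at least $k$ edges, and one with exactly $k$ edges exists if and only if the pair is not critical. This proves (a) for pairs in $U$.

Now consider a pair with a node in $Y$. If $k$ is odd, the node adjacent to all the $u'$ is reached through $Y$ in at most $\ell$ steps from any node of $Y$, and in at most $\ell+1$ steps from any node of $U$. If $k$ is even, the same holds for the added clique, because every node of $U$ belongs to a noncritical pair. Crossing the clique takes at most one more step. This gives a chain with at most $k$ edges and completes (a).

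Suppose that a short chain links a critical pair and visits $Y$. It contains a subchain of the kind considered in the first paragraph. That subchain has at least $k$ edges, so it is the whole chain. Its ends form a critical pair, so it has more than $k$ edges, a contradiction. Short chains between critical pairs therefore stay in $U$. Since guards have no neighbours in $U$, (b) and (c) follow.

Finally, introduce the copies. Copies of the same node are adjacent, and the chains found for (a) remain available to all other noncritical pairs. A short chain between copies of distinct nodes projects onto a walk with at most $k$ edges between the originals. This walk contains a short chain with the same ends. The inner nodes of the short chains of $\Gamma$ have not been copied, so (b) and (c) remain true. ∎
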